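# A Short Proof of Consistent Variable Selection with Robust Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of strong selection consistency for the hierarchical skinny Gibbs posterior in binary regression with a t-link. A single first-moment inequality controls all underfitted and overfitted models. The argument uses no maximum likelihood estimator, Laplace approximation, random matrix bound or concavity of the log-likelihood. It covers the whole range $\log p=o(n)$ and every link with a positive Lipschitz density. The theorem was stated by Odoom and Wang, whose article gives two incompatible rates for the prior inclusion probability $q$. We prove consistency at their rate $q\asymp p^{-1}$, under the design conditions of the work from which they take their lemmas. At their other rate, $q^2\asymp p^{-1}$, we show that the posterior probability of the true model tends to zero.

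KEYWORDS AND PHRASES: Binary regression, Change of measure, Selection consistency, Skinny Gibbs, t-link.

## 1. INTRODUCTION

Binary regression with a heavy-tailed link is a common way to limit the influence of outlying observations. Under the t-link, a badly misclassified observation costs only a logarithmic amount of log-likelihood. The same property complicates the theory. If $\Psi$ is the t distribution function with $v$ degrees of freedom, then $\log\Psi(y)$ behaves like $-v\log|y|$ as $y\to-\infty$, so it is not concave.

For selection among many covariates, [11] introduced the skinny Gibbs sampler and studied its consistency under the logit link, and [13] treated the probit link. Odoom and Wang [12] combined the sampler with the t-link and a prior on the slab variance. Their main result, Theorem 2, says that the posterior probability of the true model tends to one. Their argument expands the log-likelihood around the maximum likelihood estimator of each overfitted model, using four lemmas from [2]. It appeals to concavity away from the estimator and refers to other papers for the underfitted models.

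Recent general results also rely on quadratic approximation of the likelihood. [9] develops refined Laplace approximations for canonical links. [10] allows noncanonical links, but assumes a concave log-likelihood and a much stronger prior penalty on model size. Both allow the true model to grow, and neither covers the t-link.

We avoid approximating the likelihood. We multiply every marginal likelihood by one statistic $W\in[0,1]$ and take expectations. A change of measure reduces the problem to the mean of $W$ under each parameter value, which is controlled by the mean of a linear statistic. There are two benefits: (1) one inequality handles all wrong models, and (2) monotonicity of the link replaces concavity of the log-likelihood.

Several ingredients are known. The change of measure is the testing method of [14] and [3]. The closest general argument is that of [4], which excludes large models through the small prior mass they place near the truth. In linear regression, [5] uses tests for underfitted models and a separate Gaussian calculation for overfitted ones. The monotone estimating function below appears in [8, 7]. Bounding its largest coordinate follows the Dantzig selector [1], and multiplying it by an inverse Jacobian is the debiasing device of [15]. Our contribution is to combine these in a weight that localizes all coefficients at scale $\sqrt{\log p/n}$ while giving the true coordinates a volume of order $n^{-1/2}$ each.

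The theorem of [12] is false under a literal reading of its displayed conditions, so no proof of that reading is possible. We prove it with the prior rate given in Section 2.1 of [12] and the design conditions of [2]. Every difference is identified in Section 3. The ranges of dimension and model size, and the order of the smallest signal, are at least as general as in [12].

The rest of the paper is arranged as follows. Section 2 describes the model and posterior. Section 3 states the conditions and theorems, and Section 4 gives counterexamples to the literal statement. Section 5 is a discussion. The theorems are proved in Appendix A, which uses no result from the papers cited above.

## 2. METHODOLOGY

Let $X$ be a random $n\times p$ matrix with rows $x_1',\dots,x_n'$. Given $X$, the responses $E=(E_1,\dots,E_n)\in\{0,1\}^n$ are independent with success probabilities $\Psi(x_i'\beta)$. The likelihood is
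$$
L_n(\beta)=\prod_{i=1}^n\Psi(x_i'\beta)^{E_i}\{1-\Psi(x_i'\beta)\}^{1-E_i}.
$$
Throughout, $\Psi$ is a fixed distribution function whose density $\psi$ is positive and Lipschitz on $\mathbb R$. This includes the t-link for every $v>0$, as well as the logit and probit links.

### 2.1 Variable Selection with Spike-and-Slab Priors

A model is a set $k\subseteq[p]=\{1,\dots,p\}$. Each index enters $k$ independently with probability $q$. Given $k$ and $\tau_1^2$, the coefficients are independent, with law $N(0,\tau_1^2)$ on $k$ and $N(0,\tau_0^2)$ off $k$. The slab variance $\tau_1^2$ has the prior $\mathcal{IG}(r,s)$.

We identify $\mathbb R^k$ with the subspace of $\mathbb R^p$ of vectors vanishing off $k$. Integrating out $\tau_1^2$ gives the slab density on $\mathbb R^k$,
$$
f_k(\beta)=\frac{\Gamma(r+|k|/2)}{\Gamma(r)(2\pi s)^{|k|/2}}\Big(1+\frac{\|\beta\|_2^2}{2s}\Big)^{-r-|k|/2}.\tag{2.1}
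$$
Integration over $\mathbb R^\emptyset$ means evaluation at zero.

### 2.2 Hierarchical Skinny Gibbs Posterior

As in Section 3 of [12], only models with $|k|\le m_n$ are considered. With the latent variables integrated out, the skinny posterior [12, (2.9)] is
$$
\begin{aligned}
\pi(\beta,k,\tau_1^2\mid X,E)\propto{}&L_n(\beta_k)\Big\{\frac{q\tau_0}{(1-q)\tau_1}\Big\}^{|k|}\pi(\tau_1^2)\\
&\times\exp\Big\{-\frac{\|\beta_k\|_2^2}{2\tau_1^2}-\frac{n-1+\tau_0^{-2}}{2}\|\beta_{k^c}\|_2^2\Big\},
\end{aligned}\tag{2.2}
$$
where $\beta_k$ is the projection of $\beta$ on $\mathbb R^k$.

## 3. THEORETICAL PROPERTIES

Let $\beta_0$ be the true coefficient vector and $t$ its support. As in [12], the size $d=|t|$ is fixed. Write $P_\beta$ and $\mathbb E_\beta$ for the joint law of $(X,E)$ and its expectation, dropping the subscript when $\beta=\beta_0$. The law of $X$ does not depend on $\beta$. Put
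$$
\epsilon_n=\sqrt{\log p/n}.
$$
We write $x\vee y$ for the maximum of $x$ and $y$, and $x_n\asymp y_n$ when two sequences have the same order. The letter $C$ denotes a constant that may change at each appearance. It depends only on $\Psi$, $d$ and the constants in the following conditions.

**Condition (C1)** (Dimension) $p\ge n$, $\epsilon_n\to0$, $m_n\ge d$ and $m_n\epsilon_n\to0$.

In [12], $p\gg n$ and $m_n=O(\epsilon_n^{-(1-d')})$ for some $0<d'<1$. This is a special case.

**Condition (C2)** (Design) The rows of $X$ are independent, and there are constants $C_0,C_1,\kappa>0$ such that

(i) $\|x_i\|_{\max}\le C_0$ almost surely, for all $i$;

(ii) $\mathbb E\exp(\alpha'x_i)\le\exp(C_1\|\alpha\|_2^2)$ for all $i$ and all $\alpha\in\mathbb R^p$;

(iii) $\lambda_{\min}\big(n^{-1}\sum_i\mathbb E\,x_ix_i'\big)\ge\kappa$.

Parts (i) and (ii) are displayed in [12]. The constant in (ii) is written $C_\alpha$ there. We read it as uniform in $\alpha$, since the requirement is otherwise empty. Independence and (iii) are not displayed in [12], but its Lemmas 2–5 are taken from [2], which assumes independent rows and all of (i)–(iii) in its Condition (A2). Example 1 shows that neither independence nor (iii) can simply be omitted.

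**Condition (C3)** (True model) $\|\beta_0\|_1\le B$ for a constant $B$, and $\beta_{0,j}^2\ge c_*d\,\epsilon_n^2$ for every $j\in t$. Here, with $a$ as in (C4),
$$
c_*=\frac{144(a+4)C_1}{\lambda^2},\qquad \lambda=\kappa\min_{|y|\le C_0(B+1)}\psi(y).
$$

The $\ell_1$ bound appears in the text following (C3) in [12]. The signal condition there is
$$
\min_{j\in t}\beta_{0,j}^2\ge c_0\,d\,\Lambda_d\Big(\epsilon_n^2\vee\frac1{\log p}\Big)\quad\text{for some constant }c_0,\tag{3.1}
$$
where $\Lambda_d$ is a largest sparse eigenvalue of $X'X/n$. By Chebyshev's inequality, $\Lambda_d\ge n^{-1}\sum_ix_{i1}^2\ge\kappa/2$ with probability tending to one. Hence (3.1) implies our signal condition when $c_0\ge2c_*/\kappa$. If $(\log p)^2=o(n)$, it does so for every $c_0>0$. Example 3 shows that $c_0$ cannot be arbitrarily small in general.

**Condition (C4)** (Hyperparameters) $n\tau_0^2=O(1)$, $a_1<r,s<a_2$ and $p^{-a}\le q=o(1)$, for constants $a,a_1,a_2>0$.

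This includes both the rate $q\asymp p^{-1}$ in Section 2.1 of [12] and the rate $q^2\asymp p^{-1}$ in its Condition (C4).

**Lemma 1** (Posterior of the model). *Let $R(\beta)=L_n(\beta)/L_n(\beta_0)$. For $|k|\le m_n$,*
$$
\pi(k\mid X,E)\propto Q^{|k|}M_k,\qquad M_k=\int_{\mathbb R^k}R(\beta)f_k(\beta)\,d\beta,
$$
*where $Q=\frac q{1-q}\{1+(n-1)\tau_0^2\}^{1/2}$. Under (C4), $q\le Q\le Cq$.*

*Proof of Lemma 1.* Integrating (2.2) over $\beta_{k^c}$ gives a factor proportional to $\{(n-1+\tau_0^{-2})/(2\pi)\}^{|k|/2}$. The result is proportional to $Q^{|k|}L_n(\beta_k)\pi(\tau_1^2)$ times the $N(0,\tau_1^2I)$ density of $\beta_k$. Integrate over $\tau_1^2$ and $\beta_k$, and divide by $L_n(\beta_0)$. □

### 3.1 Model Selection Consistency

Write $PR(k,t)=\pi(k\mid X,E)/\pi(t\mid X,E)$.

**Theorem 1** (Posterior ratio consistency). *Under (C1)–(C4), $PR(k,t)\xrightarrow{P}0$ for every nonrandom sequence of models $k\ne t$ with $|k|\le m_n$.*

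Theorem 1 holds at both rates for $q$. The main theorem controls the sum over all wrong models, and for this the rate matters.

**Theorem 2** (Strong selection consistency). *Under (C1)–(C4), if $q=O(p^{-1})$, then $\pi(t\mid X,E)\xrightarrow{P}1$. More precisely,*
$$
1-\pi(t\mid X,E)=O_P\big(p^{-1}+pq\,\epsilon_n\big).
$$

## 4. COUNTEREXAMPLES

The bounds that prove Theorem 2 also show that its conclusion fails at the other rate for $q$.

**Theorem 3** (Inconsistency). *Under (C1)–(C4), if $m_n\ge d+1$, then*
$$
\pi(t\mid X,E)=O_P\big(\sqrt n/(pq)\big).
$$
*In particular, if $q^2\asymp p^{-1}$ and $p\gg n$, then $\pi(t\mid X,E)\xrightarrow{P}0$.*

The cause is that the models with one superfluous variable together outweigh the true model. [6] identified this phenomenon for local priors in linear regression.

The following examples concern the other conditions and apply at either rate for $q$. They use a t-link. Unless stated otherwise, the entries of $X$ are independent random signs.

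**Example 1** (Degenerate design). Take $t=\{1\}$ and $\beta_{0,1}=1$, and make the second column of $X$ a copy of the first. The rows are independent and (C2)(i)–(ii) hold, but $PR(\{2\},t)=1$. Alternatively, let all rows equal one vector of independent signs. Then (i)–(iii) hold, but the first two columns agree up to sign. Symmetry of the slab again gives $PR(\{2\},t)=1$.

**Example 2** (Unbounded coefficients). Compare the true vectors $(b_n,1,0,\dots,0)'$ and $(b_n,0,1,0,\dots,0)'$, where $n\Psi(1-b_n)\to0$. Under either one, $E_i=\mathcal I(x_{i1}=1)$ for all $i$ with probability tending to one. The total variation distance between the two laws therefore tends to zero, and no procedure selects consistently under both.

**Example 3** (Small signal constant). Take $t=\{1\}$, $\log p\asymp n^{2/3}$ and $\beta_{0,1}^2=c_0\epsilon_n^2$. Then (3.1) holds for large $n$, with $\Lambda_1=1$. Lemma 2 below, applied with $B=1$ to the point mass at zero, gives $1/M_\emptyset=O_P(p^{C_2c_0})$, where $C_2$ does not depend on $c_0$. Since $\mathbb EM_t=1$,
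$$
1/PR(\emptyset,t)=QM_t/M_\emptyset=O_P(p^{C_2c_0-1/2}).
$$
Thus $\pi(t\mid X,E)\xrightarrow{P}0$ when $c_0<1/(2C_2)$.

## 5. DISCUSSION

Selection consistency for the hierarchical skinny Gibbs posterior follows from a lower bound on one marginal likelihood and a weighted first-moment bound on the others. The t, logit and probit links are handled together. The slab enters only through the two bounds in (A.1), so any slab density satisfying them can be used.

The proof relies on a fixed true model size and on the population eigenvalue bound in (C2). It does not replace the results of [9, 10] for growing models and fixed designs. We have not located the transition between $pq=O(1)$, where consistency holds, and $pq\gg\sqrt n$, where it fails. As in [12], the degrees of freedom are taken as known.

## APPENDIX A. PROOFS

### A.1 Background

Throughout, $n$ is sufficiently large. By (2.1), (C4) and the inequality $\Gamma(y+\frac12)\le\sqrt y\,\Gamma(y)$,
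$$
\begin{aligned}
\sup_\beta f_k(\beta)&\le C^{j+1}j!&&\text{if }|k|=d+j,\ j\ge0,\\
f_k(\beta)&\ge1/C&&\text{if }|k|\le d+1,\ \|\beta\|_1\le B+1.
\end{aligned}\tag{A.1}
$$

The first lemma bounds marginal likelihoods from below. It uses only (C2)(i) and $\|\beta_0\|_1\le B$.

**Lemma 2.** *Let $\rho$ be a nonrandom probability measure on $\{\beta:\|\beta-\beta_0\|_1\le\delta\}$, where $\delta\le1$. Then*
$$
\mathbb E\Big[\Big(\int R\,d\rho\Big)^{-1}\Big]\le\exp(C_2n\delta^2),
$$
*where $C_2$ depends only on $\Psi$, $C_0$ and $B$.*

*Proof.* For $\beta$ in this set, put $\mu_i=\Psi(x_i'\beta)$ and $\mu_{0,i}=\Psi(x_i'\beta_0)$. Then $|\mu_i-\mu_{0,i}|\le C\delta$. Also $\mu_i$ is bounded away from $0$ and $1$, because $|x_i'\beta|\le C_0(B+1)$. Hence
$$
\mathbb E\{1/R(\beta)\mid X\}=\prod_{i=1}^n\Big\{1+\frac{(\mu_i-\mu_{0,i})^2}{\mu_i(1-\mu_i)}\Big\}\le\exp(C_2n\delta^2).
$$
Now use Jensen's inequality, $(\int R\,d\rho)^{-1}\le\int R^{-1}d\rho$. □

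For $k\supseteq t$ with $|k|\le d+1$, let $\rho_k$ be uniform on the cube in $\mathbb R^k$ with center $\beta_0$ and side $n^{-1/2}$. By (A.1), and then by Lemma 2 with $\delta=(d+1)/\sqrt n$,
$$
M_k\ge C^{-1}n^{-|k|/2}\int R\,d\rho_k,\qquad\text{and so}\qquad 1/M_t=O_P(n^{d/2}).\tag{A.2}
$$

For the upper bounds, let $x$ be a row of $X$ chosen uniformly at random, and define
$$
S=\frac1n\sum_{i=1}^nx_i\{E_i-\Psi(x_i'\beta_0)\},\qquad g(\beta)=\mathbb E_\beta S=\mathbb E\big[x\{\Psi(x'\beta)-\Psi(x'\beta_0)\}\big].
$$
The nonrandom map $g$ vanishes at $\beta_0$ and has the continuous Jacobian $J(\beta)=\mathbb E\{\psi(x'\beta)xx'\}$. By (C2) and the definition of $\lambda$,
$$
J(\beta)\succeq0\ \text{ for all }\beta,\qquad J(\beta)\succeq\lambda I\ \text{ if }\|\beta-\beta_0\|_1\le1.\tag{A.3}
$$
Put $H=J(\beta_0)$ and define the norm
$$
N(y)=\|y\|_{\max}\vee\|\lambda H^{-1}y\|_{\max}.
$$
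By (A.3), $N(y)$ is the maximum of $|\alpha'y|$ over $2p$ nonrandom vectors with $\|\alpha\|_2\le1$. Finally, set
$$
A=(a+1)d+1,\qquad K=4\sqrt{C_1(A+2)},\qquad D=3K/\lambda.
$$
Condition (C3) gives $|\beta_{0,j}|\ge D\epsilon_n$ for every $j\in t$.

The next lemma shows that $S$ is close to its mean under every parameter value.

**Lemma 3.** *For all $\alpha,\beta\in\mathbb R^p$,*
$$
\mathbb E_\beta\exp\{\sqrt n\,\alpha'(S-g(\beta))\}\le e^{4C_1\|\alpha\|_2^2},\qquad P_\beta\{N(S-g(\beta))>K\epsilon_n\}\le p^{-A}.
$$

*Proof.* The variable $\sqrt n\,\alpha'S$ is a sum of independent terms $\xi_i$ with $|\xi_i|\le|\alpha'x_i|/\sqrt n$. Let $\tilde\xi_i$ be an independent copy of $\xi_i$. Jensen's inequality, symmetry, convexity of $\cosh$ and (C2)(ii) give
$$
\mathbb E_\beta e^{\xi_i-\mathbb E_\beta\xi_i}\le\mathbb E_\beta\cosh(\xi_i-\tilde\xi_i)\le\mathbb E_\beta\cosh(2\xi_i)\le\mathbb E\cosh\frac{2\alpha'x_i}{\sqrt n}\le e^{4C_1\|\alpha\|_2^2/n}.
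$$
Multiplying over $i$ proves the first claim. By Chernoff's bound and a union bound, the probability in the second claim is at most $4p\exp\{-K^2\log p/(16C_1)\}=4p^{-A-1}\le p^{-A}$. □

The mean of $S$ in turn locates a sparse parameter in every coordinate.

**Lemma 4.** *If $\beta$ has at most $m_n$ nonzero entries and $N(g(\beta))\le2K\epsilon_n$, then $\|\beta-\beta_0\|_{\max}<D\epsilon_n$.*

*Proof.* Put $u=\beta-\beta_0$ and $w=u/(1\vee\|u\|_1)$. These vectors have at most $2m_n$ nonzero entries. By (A.3),
$$
\lambda\|w\|_2^2\le\int_0^{1\vee\|u\|_1}w'J(\beta_0+\theta w)w\,d\theta=w'g(\beta)\le2K\epsilon_n\sqrt{2m_n}\,\|w\|_2 .
$$
Thus $\|w\|_2\le C\sqrt{m_n}\,\epsilon_n$ and $\|w\|_1\le Cm_n\epsilon_n<1$. The latter forces $w=u$, so $\|u\|_2^2\le Cm_n\epsilon_n^2$.

Since $|y|^3\le12\cosh y$, (C2)(ii) gives $\mathbb E|\alpha'x|^3\le C$ whenever $\|\alpha\|_2\le1$. For such $\alpha$, the Lipschitz property of $\psi$ and Hölder's inequality yield
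$$
|\alpha'\{g(\beta)-Hu\}|\le C\,\mathbb E\{|\alpha'x|(u'x)^2\}\le C\|u\|_2^2.
$$
Let $\alpha$ run over the rows of $\lambda H^{-1}$. Since $m_n\epsilon_n\to0$, we obtain
$$
\lambda\|u\|_{\max}\le2K\epsilon_n+Cm_n\epsilon_n^2<3K\epsilon_n.\qquad\square
$$

### A.2 Proofs of Theorems 1–3

Define the weight
$$
W=\mathcal I\{N(S)\le K\epsilon_n\}\exp(-\sqrt n\,\|S_t\|_1).
$$
Lemma 3 at $\beta=\beta_0$ shows that the indicator equals one with probability tending to one, and that $\sqrt n\,\|S_t\|_1=O_P(1)$. Therefore
$$
1/W=O_P(1).\tag{A.4}
$$

The following inequality is the main step.

**Lemma 5.** *Let $|k|\le m_n$. If $k\not\supseteq t$, then $\mathbb E(WM_k)\le p^{-A}$. If $k\supseteq t$ and $|k|=d+j$, then*
$$
\mathbb E(WM_k)\le p^{-A}+Cn^{-d/2}\,j!\,(C\epsilon_n)^j.
$$

*Proof.* Since $R(\beta)=dP_\beta/dP$, Fubini's theorem gives
$$
\mathbb E(WM_k)=\int_{\mathbb R^k}(\mathbb E_\beta W)\,f_k(\beta)\,d\beta.
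$$
Split the integral at the set $U=\{\beta\in\mathbb R^k:\|\beta-\beta_0\|_{\max}<D\epsilon_n\}$.

Outside $U$, Lemma 4 gives $N(g(\beta))>2K\epsilon_n$. Hence $W>0$ implies $N(S-g(\beta))>K\epsilon_n$, and $\mathbb E_\beta W\le p^{-A}$ by Lemma 3. This part of the integral is at most $p^{-A}$. If $k\not\supseteq t$, then $U$ is empty by (C3), which proves the first claim.

Now let $k\supseteq t$, so that $U$ is a cube. Let $\sigma\in\mathbb R^t$ be the sign vector of $g_t(\beta)$. Then $W\le\exp(-\sqrt n\,\sigma'S)$, and Lemma 3 gives
$$
\mathbb E_\beta W\le C\exp\{-\sqrt n\,\|g_t(\beta)\|_1\}.
$$
On $U$ we have $\|\beta-\beta_0\|_1\le Dm_n\epsilon_n\le1$. Fix the $j$ coordinates outside $t$. By (A.3), the map $\beta_t\mapsto g_t(\beta)$ has a symmetric Jacobian $\succeq\lambda I$ on the resulting convex slice of $U$. It is therefore injective there, with Jacobian determinant at least $\lambda^d$. Substituting $y=g_t(\beta)$ gives
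$$
\int_{\text{slice}}\mathbb E_\beta W\,d\beta_t\le C\lambda^{-d}\int_{\mathbb R^d}e^{-\sqrt n\|y\|_1}dy\le Cn^{-d/2}.
$$
The other $j$ coordinates range over a set of volume $(2D\epsilon_n)^j$, and $f_k\le C^{j+1}j!$ by (A.1). Multiplying the three bounds proves the second claim. □

On $\{W>0\}$, Lemma 1 gives $PR(k,t)=Q^{|k|-d}\,WM_k/(WM_t)$. By (A.2) and (A.4), $1/(WM_t)=O_P(n^{d/2})$. Moreover, $n^{d/2}Q^{-d}p^{-A}\le p^{-1}$, since $n\le p$ and $Q\ge p^{-a}$. For any nonrandom family $\mathcal K$ of models of size at most $m_n$, Markov's inequality applied to $\sum_{k\in\mathcal K}Q^{|k|-d}WM_k$ and Lemma 5 now give
$$
\sum_{k\in\mathcal K}PR(k,t)=O_P\bigg(\frac1p\sum_{k\in\mathcal K}Q^{|k|}+\sum_{k\in\mathcal K,\ k\supseteq t}(|k|-d)!\,(CQ\epsilon_n)^{|k|-d}\bigg).\tag{A.5}
$$

*Proof of Theorem 1.* Take $\mathcal K=\{k\}$. We have $Q\le1$, and $j!\le m_n^j$ for $1\le j\le m_n$. Hence (A.5) gives $PR(k,t)=O_P(p^{-1}+m_n\epsilon_n)=o_P(1)$. □

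*Proof of Theorem 2.* Let $\mathcal K$ consist of all $k\ne t$ with $|k|\le m_n$. Since $pQ=O(1)$, the first sum on the right of (A.5) is at most $(1+Q)^p=O(1)$. At most $p^j/j!$ models contain $t$ and have size $d+j$. The second sum is therefore at most $\sum_{j\ge1}(CpQ\epsilon_n)^j=O(pq\,\epsilon_n)$. Consequently,
$$
1-\pi(t\mid X,E)\le\sum_{k\in\mathcal K}PR(k,t)=O_P(p^{-1}+pq\,\epsilon_n).\qquad\square
$$

*Proof of Theorem 3.* Lemma 5 with $k=t$ and (A.4) give $M_t=O_P(n^{-d/2})$. Let $\rho$ be the average of the $p-d$ measures $\rho_{t\cup\{l\}}$, $l\notin t$. By (A.2),
$$
\sum_{l\notin t}M_{t\cup\{l\}}\ge C^{-1}(p-d)\,n^{-(d+1)/2}\int R\,d\rho,
$$
and $(\int R\,d\rho)^{-1}=O_P(1)$ by Lemma 2. Hence
$$
\pi(t\mid X,E)\le\frac{M_t}{Q\sum_{l\notin t}M_{t\cup\{l\}}}=O_P\Big(\frac{\sqrt n}{pq}\Big).\qquad\square
$$

**Remark 1** (No bound on model size). If $(\log p)^3=o(n)$, Theorem 2 also holds for the posterior on all $2^p$ models. Apply the proof with $m_n=\lceil A\log p\rceil$, which satisfies (C1). For the larger models, use $\mathbb EM_k=1$ and
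$$
\sum_{|k|>m_n}Q^{|k|}\le e^{-m_n}(1+eQ)^p=O(p^{-A}).
$$
By (A.2), these models add $O_P(p^{-1})$ to the sum of posterior ratios.

**Remark 2** (Small inactive coefficients). [12] also mentions inactive coefficients that add a vector of bounded Euclidean norm to $X\beta_0$. Let $\tilde P$ be the resulting law of the data. The product calculation in Lemma 2 gives $\mathbb E(d\tilde P/dP)^2\le C$, so $\tilde P(F)\le C\,P(F)^{1/2}$ for every event $F$. Theorems 1–3 therefore hold under $\tilde P$ as well.
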